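# Heat kernel distance processes: a sharp threshold for recovering two graphs from one curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat kernel distance process summarizes two weighted graphs on the same $n$ vertices by one real curve, $t\mapsto\|e^{-tL}-e^{-tL'}\|_F$. We ask how much of the pair survives in this summary. For independent Erdős–Rényi graphs with edge probabilities $p,p'$ and continuous weights, there is a sharp threshold at $p+p'=1$. Below it, with probability tending to one, the curve determines every edge and weight of both graphs, and the correspondence between their nodes. Above it, no method recovers the pair. At all densities, the number of real parameters lost is $(p+p'-1)_+\binom n2+O_{\mathbb P}(n^{3/2})$. The recovery result also covers inhomogeneous models, such as stochastic block models.

## 1 Introduction

Heat diffusion is a standard way of comparing networks at several scales. For two weighted graphs on the same vertices, with Laplacians $L$ and $L'$, Hammond, Gur and Johnson [9] consider $D_t=\|e^{-tL}-e^{-tL'}\|_F$ and keep its maximum over $t$. Lasalle [11] keeps the whole curve, called the Heat Kernel Distance (HKD) process, and builds confidence bands and two-sample tests from it. These procedures see a pair of graphs only through its curve. It is therefore natural to ask what is lost when the pair is replaced by the curve. To our knowledge, this question has not been studied.

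Existing inverse results concern a single graph. The heat trace, used as a signature in [13], is equivalent to the spectrum. The spectrum can determine a weighted graph when the admissible weights are suitably prescribed in advance [8], but it cannot determine more than $n-1$ freely varying weights. Stronger reconstruction results also use the values of eigenvectors at distinguished vertices [2]. The HKD curve refers to no vertex. In the inverse eigenvalue problem for graphs, the strong spectral property [1, 3] describes how the rotations of one matrix meet the matrices with a given zero pattern. It serves to prove existence, whereas we need uniqueness for a simultaneous rotation of two matrices.

The closest methods come from rigidity theory. Gortler, Theran and Thurston [7] recover a generic framework from unlabeled edge lengths, and our notion of identifiability is modeled on theirs. The idea that two generic solutions must share a tangent space is used by Connelly [6]. The idea of then examining the rank-one elements of that space comes from tensor identifiability [4].

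### 1.1 Our contributions

We show that the HKD curve carries at most $\binom{n+1}2-1$ real parameters, about half the number of potential edges in the two graphs. Our main result is that random pairs asymptotically achieve this capacity. If the two densities sum to less than one, then with high probability the pair is the unique sparsest pair producing its curve. Neither the edge sets nor the law of the weights need to be known.

These results concern exact values of the curve and continuous weights. We do not claim stability under noise or an efficient algorithm. At $p+p'=1$ we bound the information lost, but we do not decide whether recovery is possible.

### 1.2 Organisation

Section 2 presents the model and the theorems. Section 3 reduces recovery to three propositions on rotations of Laplacians. All proofs are in the appendices.

## 2 Recovering graphs from the heat kernel distance

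### 2.1 Background and definitions

A *pair* $(G,G')$ consists of two undirected loopless graphs on $[n]$, $n\ge3$, with edge sets $E,E'$ and positive weights $w,w'$. Its *size* is $|E|+|E'|$. For $e=\{i,j\}$, put $b_e=\pm(e_i-e_j)$. The Laplacian of $G$ is $L=\sum_{e\in E}w_eb_eb_e^\top$, and $L'$ is defined likewise.

Fix $T>0$. The *profile* of the pair is the function $t\mapsto D_t$ on $[0,T]$. Let $m=n-1$, and let $(\lambda_k,\phi_k)_{k\le m}$ and $(\mu_l,\psi_l)_{l\le m}$ be orthonormal eigensystems of $L$ and $L'$ on $\mathbf 1^\perp$. With $c_{kl}=\langle\phi_k,\psi_l\rangle$, expanding the norm gives, as in [5, 11],

$$D_t^2=\sum_ke^{-2t\lambda_k}+\sum_le^{-2t\mu_l}-2\sum_{k,l}c_{kl}^2\,e^{-t(\lambda_k+\mu_l)}.\tag{2.1}$$

This sum has $n^2-1$ terms, and a nonzero real exponential sum has fewer real zeros than terms. Hence two profiles that agree at $2n^2$ distinct times are equal.

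Two pairs are *equivalent* if they differ by a common relabeling of the vertices and possibly an exchange of the two graphs. Equivalent pairs have the same profile.

**Definition 1.** A pair is *identifiable* if every pair on $[n]$ with the same profile and no larger size is equivalent to it. A *decoder* is a Borel map from $\mathcal C([0,T])$ to equivalence classes of pairs. It *succeeds* on a pair if it maps the profile to the class of that pair.

In our random model, all edges appear independently, with probabilities $p_{ij}$ in $G$ and $p'_{ij}$ in $G'$. Given the edge sets, the weights have an arbitrary joint density.

### 2.2 The recovery threshold

Put $\ell=\lceil n^{1/200}\rceil$ and $\delta=1/\ell$. The exponent is not optimized. We use two assumptions.

- **(B)** All the $p_{ij}$ and $p'_{ij}$ belong to $[\delta,1-\delta]$.
- **(S)** For every vertex $i$, $\ \sum_{j\ne i}(p_{ij}+p'_{ij})\le(1-\delta)n$.

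**Theorem 1.** *Assume (B) and (S), with $n$ larger than an absolute constant. Then $(G,G')$ is identifiable with probability at least $1-\exp(-n^{1/200})$. Moreover, a decoder depending only on $n$ and $T$ succeeds with at least this probability.*

The converse holds for all edge sets. Put $d_n=\binom{n+1}2-1$.

**Theorem 2.** *Fix $E,E'$ and let the weights have a density. Almost surely, the weight vectors on $E,E'$ having the same profile as the true one form, near it, a manifold of dimension $\Delta\ge|E|+|E'|-d_n$. If $|E|+|E'|>d_n$, every decoder succeeds with probability zero.*

For Erdős–Rényi graphs the two bounds meet.

**Theorem 3.** *Fix $p,p'\in(0,1)$, take $p_{ij}=p$ and $p'_{ij}=p'$, and let $n\to\infty$.*

1. *If $p+p'<1$, some sequence of decoders succeeds with probability tending to $1$.*
2. *If $p+p'>1$, every sequence of decoders succeeds with probability tending to $0$.*
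3. *In all cases, $\Delta=(p+p'-1)_+\binom n2+O_{\mathbb P}(n^{3/2})$.*

### 2.3 Statistical applications

Consider $N$ pairs, each drawn from a model satisfying (B) and (S). With probability at least $1-N\exp(-n^{1/200})$, all their equivalence classes can be recovered from their profiles. Every test or estimator based on these classes can then be computed from the HKD processes. This applies, for example, to an Erdős–Rényi graph of density $p$ paired with a balanced two-block model with probabilities $a,b$, for fixed $p,a,b\in(0,1)$ with $p+(a+b)/2<1$.

The weighted Erdős–Rényi simulations of [11] use $p=p'=1/2$, which is exactly critical. There the curve loses only $O_{\mathbb P}(n^{3/2})$ of about $n^2/2$ parameters. The size has mean $d_n-(n-1)$ and standard deviation asymptotic to $n/2$. By Theorem 2, every decoder therefore fails with probability at least $\mathbb P(\mathcal N(0,1)>2)-o(1)\approx0.023$.

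## 3 Rotations of pairs of Laplacians

### 3.1 Background and definitions

Let $V_E$ be the span of the $b_eb_e^\top$, $e\in E$. It consists of the symmetric matrices with zero row sums that vanish at all non-edges. Let $\mathcal O$ be the group of orthogonal matrices fixing $\mathbf 1$. Its Lie algebra $\mathcal A$ consists of the antisymmetric matrices with zero row sums, and has dimension $\binom{n-1}2$. For $K$ antisymmetric and $U=\sum u_eb_eb_e^\top$, the commutator $[K,U]=KU-UK$ satisfies

$$[K,U]_{ij}=(KU)_{ij}+(KU)_{ji},\qquad(KU)_{ij}=\sum_{k\ne j}u_{jk}(K_{ij}-K_{ik}).\tag{3.1}$$

A pair is *generic* if its weights are algebraically independent over $\mathbb Q$. This holds almost surely in our model.

We count dimensions using derivations. For a generic pair, the partial derivatives with respect to the weights extend from $\mathbb Q(w,w')$ to derivations of the field $\mathbb R$ [10, VIII.5]. Fix such extensions. Taking real linear combinations associates with each $(U,U')\in V_E\times V_{E'}$ a derivation $\partial=\partial_{U,U'}$, applied entrywise to matrices, such that

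$$\partial L=U,\qquad\partial L'=U'.$$

It preserves $\mathcal A$ and every space $V_F$. For any real number $c$, the equation $\partial c=0$ is one linear condition on $(U,U')$.

**Definition 2.** A pair is *rigid* if, for all $K\in\mathcal A$ and $x\in\mathbf 1^\perp$, the conditions

$$[K,L]+xx^\top\in V_E,\qquad[K,L']\in V_{E'}\tag{3.2}$$

imply $K=0$, and the same holds with the graphs exchanged. A graph is *separating* if, for any distinct $u,v,z$, some fourth vertex is adjacent to $u$ and $v$ but not to $z$.

### 3.2 From profiles to rotations, and from rotations to permutations

**Proposition 4.** *Let $(G,G')$ be a generic pair of connected graphs. Any pair on $[n]$ with the same profile has, up to an exchange, Laplacians $gLg^\top$ and $gL'g^\top$ for some $g\in\mathcal O$.*

**Proposition 5.** *A generic rigid pair of separating graphs is identifiable.*

**Proposition 6.** *Under the assumptions of Theorem 1, with probability at least $1-\exp(-n^{1/200})$ over the edge sets, both graphs are separating and every generic choice of weights gives a rigid pair.*

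Proposition 6 is the main step. We first prove the case $x=0$ of (3.2) in a redundant form, with many equations discarded, by adding vertices one at a time. Differentiating (3.2) then excludes matrices $K$ of large rank. A dimension count excludes those of small rank.

## 4 Conclusion

Below total density one, the HKD process of a random weighted pair loses only the names of the vertices and the order of the graphs. Above it, the number of lost parameters grows linearly with the density. It remains open whether the failure probability $0.023$ is asymptotically attainable at $p=p'=1/2$. Other open questions are the numerical precision needed for recovery and the case of unweighted graphs.

## Appendix A. Proofs of Propositions 4 and 5

**Lemma 1.** *For a generic pair of connected graphs:*

1. *the $2m$ numbers $\lambda_k,\mu_l$ are linearly independent over $\mathbb Q$;*
2. *$\sum_{l\in S}c_{kl}c_{k'l}\ne0$ whenever $k\ne k'$ and $\emptyset\ne S\subsetneq[m]$.*

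*Proof.* Let $\mathbb F$ be the field of real numbers algebraic over $\mathbb Q(w')$. The weights $w$ are algebraically independent over $\mathbb F$. The polynomial $\chi_G=\det(X\,\mathrm{Id}-L)/X\in\mathbb F[w,X]$ is homogeneous, monic in $X$, and of degree one in each weight.

We first show that $\chi_G$ is irreducible. In a nontrivial factorization into two factors, each weight occurs in exactly one factor. Both factors contain a weight, since $\chi_G(0)\ne0$. By connectedness, two adjacent edges $e,f$ belong to different factors. Setting the other weights to zero gives
$$(X-\alpha w_e)(X-\beta w_f)=X^2-2(w_e+w_f)X+3w_ew_f$$
for constants $\alpha,\beta$, which is impossible.

Choose a vertex $z$ with $G-z$ connected. Setting the weights at $z$ to zero turns $\chi_G$ into the separable polynomial $X\chi_{G-z}$. Its Galois group fixes one root and is transitive on the others, since $\chi_{G-z}$ is also irreducible. This group embeds, as a permutation group, in the Galois group of $\chi_G$ over $\mathbb F(w)$ [10, VII.2]. The latter is therefore 2-transitive.

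The subspace $\{a\in\mathbb Q^m:\sum a_k\lambda_k\in\mathbb F\}$ is Galois invariant. If nonzero, it contains, by 2-transitivity, the constant vectors or all vectors of sum zero. Then $\operatorname{tr}L$ or $\sum_{k<k'}(\lambda_k-\lambda_{k'})^2$ lies in $\mathbb F$. This is impossible, since these are nonzero forms in $w$ of degrees one and two. The subspace is thus zero. As $\mu_l\in\mathbb F$, this and the symmetric statement prove point 1.

The projection $\Pi=\sum_{l\in S}\psi_l\psi_l^\top$ has entries in $\mathbb F$, and the Galois group permutes the projections $\phi_k\phi_k^\top$. If $\phi_k^\top\Pi\phi_{k'}=0$ for one couple $k\ne k'$, it therefore holds for all of them, and $\Pi$ commutes with $L$. By algebraic independence, $\Pi$ commutes with each transposition matrix $\mathrm{Id}-b_eb_e^\top$, $e\in E$. These generate all permutation matrices. So $\Pi$ is scalar on $\mathbf 1^\perp$, a contradiction. ∎

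*Proof of Proposition 4.* By Lemma 1, the exponents in (2.1) are distinct and all $c_{kl}$ are nonzero. Exactly $2m$ coefficients are positive. For any pair, a positive coefficient can occur only at twice an eigenvalue. The $2m$ eigenvalues of the other pair are thus the $\lambda_k$ and the $\mu_l$. The nonzero coefficient at $\lambda_k+\mu_l$ forces these two eigenvalues to belong to different graphs.

After a possible exchange, the spectra therefore agree, and the other pair has overlaps $s_{kl}c_{kl}$ with $s_{kl}=\pm1$. Both overlap matrices are orthogonal. For $k\ne1$, adding the two orthogonality relations between rows $1$ and $k$ gives
$$\sum_{l:\,s_{1l}s_{kl}=1}c_{1l}c_{kl}=0.$$
By Lemma 1, $s_{1l}s_{kl}$ does not depend on $l$. Changing signs of eigenvectors thus makes the overlap matrices equal. The element of $\mathcal O$ sending each $\phi_k$ to its counterpart then does the same for each $\psi_l$. ∎

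*Proof of Proposition 5.* Separating graphs are connected. By Proposition 4, it suffices to consider a pair of no larger size, with edge sets $F,F'$ and Laplacians $\tilde L=gLg^\top$, $\tilde L'=gL'g^\top$. Put
$$V=V_E\times V_{E'},\qquad\tilde V=g^\top V_Fg\times g^\top V_{F'}g,\qquad\mathcal T=\{([K,L],[K,L']):K\in\mathcal A\}.$$
For $\partial=\partial_{U,U'}$, the matrix $K=g^\top\partial g$ belongs to $\mathcal A$. Differentiating $L=g^\top\tilde Lg$ gives $U=g^\top(\partial\tilde L)g-[K,L]$, and likewise for $U'$. Hence $V\subset\tilde V+\mathcal T$.

Rigidity with $x=0$ gives $V\cap\mathcal T=0$. Since $\dim\tilde V\le\dim V$, we obtain $\tilde V+\mathcal T=V+\mathcal T$. For $f\in F$ and $x=g^\top b_f$, we thus have $(xx^\top,0)\in V+\mathcal T$, and rigidity yields $xx^\top\in V_E$. The same applies to $F'$. So $\tilde V\subset V$, and $\tilde V=V$ by dimension.

The set $\{x\in\mathbf 1^\perp:xx^\top\in V_E\}$ is the union of the spaces $\mathbb R^Q\cap\mathbf 1^\perp$ over the cliques $Q$ of $G$. The map $g$ sends it onto the corresponding set for $F$, and so matches the maximal subspaces of these sets. As $G$ is separating, each edge $e$ is an intersection of maximal cliques. The line $\mathbb Rgb_e$ is therefore of the form $\mathbb R^Q\cap\mathbf 1^\perp$. This means that $gb_e=e_i-e_j$ for some $i,j$.

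Consequently $g$ conjugates each $\mathrm{Id}-b_eb_e^\top$, $e\in E$, to a transposition. It thus normalizes the permutation matrices and permutes all the vectors $e_i-e_j$. Every automorphism of the root system $A_{n-1}$ is plus or minus a permutation, so the two pairs are equivalent. ∎

## Appendix B. Proof of Proposition 6

Throughout, $n\sim\ell^{200}$ is large and $h=\ell^2$. Fix a partition of $[n]$ into $\ell^6$ *blocks* whose sizes differ by at most one. We write $N(j)$ for the neighborhood of $j$ in the graph under consideration.

### B.1 Typical properties of the edge sets

**Lemma 2.** *With probability at least $1-e^{-\ell^2}$, each of $G,G'$ has the following properties.*

- **(P1)** *Any two disjoint sets of $h$ vertices are joined by an edge.*
- **(P2)** *For distinct $u,v,z$, at least $\delta^3n/2$ other vertices are adjacent to $u$ and $v$ but not to $z$.*
- **(P3)** *For every block $A$, all disjoint sets $I,J$ of $\ell^9$ vertices, and every invertible $M\in\mathbb R^{I\times J}$,*
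$$\sum_{j\in A\setminus(I\cup J)}\operatorname{rank}M[I\setminus N(j),\,J\cap N(j)]\ge\ell^7|A|/2.$$
- **(P4)** *Let $W\subset[n]$, and let the family $(y_k)_{k\in W}$ be a disjoint union of $\ell^{18}$ affine bases of a real affine space of dimension at most $\ell^{16}$. For all but at most $\sqrt n$ vertices $j\notin W$, the points indexed by $W\cap N(j)$ span this space, and so do those indexed by $W\setminus N(j)$.*

*Proof.* Property (P1) fails with probability at most $n^{2h}e^{-\delta h^2}\le e^{-\ell^3/2}$. Property (P2) follows from Chernoff's bound. For the others, we use the fact that there are at most $2^{s^3/4}$ representable matroids on $s\ge12$ labeled elements [12, Theorem 1.1].

The ranks in (P3) are determined by the column matroid of $[\mathrm{Id}\mid M]$, so there are at most $\exp(\ell^{28})$ cases. In each case, the terms are independent and lie in $[0,\ell^9]$. Given $J\cap N(j)$, choose rows forming an invertible submatrix with these columns. Each row avoids $N(j)$ with probability at least $\delta$. Each term thus has mean at least $\delta^2\ell^9=\ell^7$. By Hoeffding's inequality, a given case fails with probability at most $\exp(-\ell^{189})$.

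In (P4) there are at most $\exp(\ell^{103})$ choices of $W$ and of the matroid of affine dependence. Fix one, fix $j$, and scan the bases in order. Until the points found in $N(j)$ span, each new basis contains a point outside their affine hull, and its index belongs to $N(j)$ with probability at least $\delta$. The same holds for the complement of $N(j)$. The vertices $j$ thus fail independently, each with probability at most
$$2\,\mathbb P\big(\mathrm{Bin}(\ell^{18},\delta)\le\ell^{16}\big)\le2e^{-\ell^{17}/8}.$$
More than $\sqrt n$ of them fail with probability at most $(2ne^{-\ell^{17}/8})^{\sqrt n}\le\exp(-\ell^{116})$. Union bounds finish the proof. ∎

### B.2 Adding one vertex

Let $A$ be a block or the empty set, and number the vertices so that $A$ comes first. Fix algebraically independent weights for all potential edges. For $k\ge|A|$, let $G_k,G'_k$ be the graphs induced on $[k]$, with Laplacians $L_k,L'_k$. Let $\mathcal K_k$ be the space of antisymmetric $k\times k$ matrices $K$ with zero row sums such that

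- $[K,L_k]$ vanishes at the non-edges of $G_k$ disjoint from $A$;
- $[K,L'_k]$ vanishes at all non-edges of $G'_k$.

The coefficients of this system are integer polynomials in the weights. Hence $\kappa_k=\dim\mathcal K_k$ is the same for all generic weights, and is minimal among all real weights on the same edges, zero weights included.

Put $\Omega=([k]\setminus A)\sqcup[k]$. We regard a couple of vectors of $\mathbb R^k$ as an element of $\mathbb R^\Omega$, by discarding the coordinates in $A$ of the first one. For $x\in\mathbf 1^\perp\subset\mathbb R^k$, write $\Lambda x=(L_kx,L'_kx)\in\mathbb R^\Omega$. A set $S\subset\Omega$ is *free* if $\operatorname{supp}\Lambda x\subset S$ implies $x=0$. Subsets of free sets are free.

**Lemma 3.** *Assume that $G_k,G'_k$ satisfy (P1), and write $\Omega\setminus S=Z\sqcup Z'$. If $|Z|+|Z'|>k+8h$ and every vertex of $G'_k$ has at least $2h$ neighbors in $Z'$, then $S$ is free.*

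*Proof.* Suppose that $\Lambda x$ vanishes off $S$, where $x$ takes $\nu\ge2$ distinct values. The condition $\partial x=0$ has codimension at most $\nu$. It implies $(Ux)|_Z=0$ and $(U'x)|_{Z'}=0$. The ranks of these two linear maps, of $U$ and of $U'$, thus sum to at most $\nu$. Note that $U\mapsto Ux$ has $b_e$ in its range whenever $x$ differs at the ends of the edge $e$.

Suppose that $[k]$ splits into two unions of level sets of $x$, both of size at least $h$. In either graph, consider the edges between them. By (P1), they leave fewer than $h$ isolated vertices on each side, and form fewer than $2h$ other components. Their vectors $b_e$ span a space of dimension at least $k-4h$. The two ranks then sum to at least $|Z|+|Z'|-8h>k\ge\nu$, a contradiction.

Otherwise, as $k>8h$, some level set has a complement $X$ with $0<|X|<h$, and $\nu\le h$. A vertex of $X$ has more than $h$ neighbors in $Z'\setminus X$. The second rank then exceeds $h$, again a contradiction. ∎

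Let $N,N'\subset[k]$ be the neighborhoods of $k+1$ among its predecessors in the two graphs. Put $S_k=(N\setminus A)\sqcup N'$.

**Lemma 4.** *For any vectors $a,a'$ supported on $N,N'$,*
$$\kappa_{k+1}\le\dim\big\{(K,x)\in\mathcal K_k\times\mathbf 1^\perp:\ \operatorname{supp}\big(\Lambda x-(Ka,Ka')\big)\subset S_k\big\}.$$
*The same holds if $\mathcal K_k$ and $\mathcal K_{k+1}$ are both restricted to matrices whose first $k_0\le k$ columns vanish.*

*Proof.* Give the new edges the weights $\tau a$ and $\tau a'$, with $\tau\ne0$. Write the unknown matrix as $\begin{pmatrix}K&-\tau x\\\tau x^\top&0\end{pmatrix}$. By (3.1), the equation at a non-edge $\{j,k+1\}$ of $G$, divided by $\tau$, reads $(L_kx-Ka)_j+O(\tau)=0$. The same holds for $G'$. The last row sum gives $x\perp\mathbf 1$. As $\tau\to0$, the remaining equations tend to those defining $\mathcal K_k$. For small $\tau$, the nullity is at most that of the limiting system, and $\kappa_{k+1}$ is no larger. Equations prescribing zero columns pass to the limit in the same way. ∎

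### B.3 A redundant system

**Lemma 5.** *For each block $A$, we have $\kappa_n=0$ with probability at least $1-e^{-\ell^2/20}$.*

*Proof.* Put $k_0=\lceil n/\ell^4\rceil$, so that $|A|\le2\delta^2k_0$. We can fix a deterministic numbering, with $A$ first, such that
$$\sum_{j\le k}(p_{j,k+1}+p'_{j,k+1})\le(1-\delta/2)k\qquad(k_0\le k<n).$$
Indeed, order the vertices outside $A$ uniformly at random. Given the vertex $k+1$, the sum has mean at most $2|A|+(1-\delta)kn/(n-1)\le(1-3\delta/4)k$, by (S). Hoeffding's inequality for sampling without replacement then gives all the bounds simultaneously with positive probability.

**Step 1: freeness.** Put $\eta=\delta/4$. We generate the edges from $k+1$ to $[k]$ in two stages. First select each one with its probability divided by $1-\eta$. Then delete each selected edge independently with probability $\eta$. The first stage defines a set $\hat S_k$ with $S_k\subset\hat S_k\subset\Omega$.

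Let $\mathcal E_k$ be the event that $G_k,G'_k$ satisfy (P1), that $G'_j$ has minimum degree at least $\delta j/2$ for $k_0\le j\le k$, and that $\hat S_j$ is free for $k_0\le j<k$. Condition on the construction up to vertex $k$, and assume $\mathcal E_k$.

The mean of $|\hat S_k|$ is at most $(1-\delta/4)k$, and each element of $\Omega$ avoids $\hat S_k$ with probability at least $\delta/2$. By Chernoff's bound and Lemma 3, $\hat S_k$ is free with probability at least $1-e^{-\sqrt n}$. Together with the bound for (P1) and Chernoff's bound for the degrees, this gives $\mathbb P(\mathcal E_n^c)\le e^{-\ell^2}$.

When $\hat S_k$ is free, Lemma 4 with $a=a'=0$ gives $\kappa_{k+1}\le\kappa_k$. Its second assertion shows by induction that, on $\mathcal E_k$, an element of $\mathcal K_k$ is determined by its first $k_0$ columns. Hence there is $i\le k_0$ such that $Y=\mathcal K_ke_i$ has dimension at least $\kappa_k/k_0$.

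**Step 2: choice of an edge.** Write $\iota_1y=(y,0)$ and $\iota_2y=(0,y)$, and let $Y_\sigma=\{y\in Y:\iota_\sigma y\in\operatorname{Im}\Lambda\}$. On $\mathcal E_k$, the graph $G'_k$ is connected, so every element of $Y_1$ is supported on $A$. By Lemma 3, the set $\emptyset\sqcup A$ is free. Therefore $Y_1\cap Y_2=0$. We can choose $\sigma\in\{1,2\}$ and $Y^*\subset Y$ with
$$Y^*\cap Y_\sigma=0,\qquad\dim Y^*\ge\kappa_k/(2k_0).$$

Let $e$ be the potential edge $\{i,k+1\}$ of graph number $\sigma$. Let $\Omega^*$ be $\Omega$ without the coordinate corresponding to $e$, if there is one. If $y\in Y$ and $\Lambda x-\iota_\sigma y$ vanishes on $\Omega^*$, then it vanishes on $\Omega$. For $\sigma=1$, this is because $x=0$ and $y_i=0$. For $\sigma=2$, it is because $L'_kx-y$ has sum zero. If moreover $y\in Y^*$, it follows that $y=0$.

**Step 3: decrease of the dimension.** With probability at least $\delta/2$, the set $\hat S_k$ is free and $e$ is present after both stages. Condition on this and on the first stage. For $S\subset\hat S_k$, put
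$$Y(S)=\{y\in Y:\operatorname{supp}(\Lambda x-\iota_\sigma y)\subset S\text{ for some }x\perp\mathbf 1\}.$$
By freeness, $x$ is unique and linear in $y$. Apply Lemma 4 with $(a,a')=(e_i,0)$ if $\sigma=1$, and $(0,e_i)$ if $\sigma=2$. This gives
$$\kappa_{k+1}\le\kappa_k-\operatorname{codim}_YY(S_k).$$

Let $\hat Y=Y^*\cap Y(\hat S_k)$. By Step 2, we can select $\dim\hat Y$ coordinates of $\Lambda x-\iota_\sigma y$, within $\hat S_k\cap\Omega^*$, that are independent linear forms on $\hat Y$. Each corresponding edge is deleted with probability $\eta$, in which case its form vanishes on $Y^*\cap Y(S_k)$. The expected codimension above is therefore at least
$$\dim Y^*-\dim\hat Y+\eta\dim\hat Y\ge\eta\dim Y^*.$$

Altogether,
$$\mathbb E[\kappa_{k+1}1_{\mathcal E_{k+1}}]\le\Big(1-\frac{\delta^2}{16k_0}\Big)\mathbb E[\kappa_k1_{\mathcal E_k}].$$
Since $\kappa_{k_0}\le n^2$, we obtain $\mathbb P(\kappa_n>0)\le e^{-\ell^2}+n^2e^{-(1+o(1))\ell^2/16}$. ∎

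### B.4 Excluding rank-one perturbations

Call the edge sets *good* if (P1)–(P4) hold for both graphs, and $\kappa_n=0$ for every block and both orders of the graphs. By Lemmas 2 and 5, this has probability at least $1-e^{-\ell}$. By (P2), both graphs are then separating.

Take generic weights on good edge sets, and suppose that $(K,x)$ satisfies (3.2) with $K\ne0$. By symmetry, it suffices to reach a contradiction in this case. For $U\in V_E$, let $\Gamma U$ be the restriction of $[K,U]$ to the non-edges of $G$. Define $\Gamma'$ on $V_{E'}$ likewise. Let $s$ be the largest size of an invertible submatrix $K[I,J]$ with $I\cap J=\emptyset$.

**Case 1: $s\ge\ell^{15}$.** Passing to an invertible submatrix, we may assume that $|I|=|J|=\ell^9$ and that $J$ lies in one block $A$. Let $U\in V_E$ use only edges inside $A$, and assume that $\partial=\partial_{U,0}$ annihilates $x$. This imposes at most $n$ linear conditions on $U$. Differentiating (3.2) gives
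$$[\partial K,L]+[K,U]\in V_E,\qquad[\partial K,L']\in V_{E'}.$$
Since $[K,U]_{ij}=0$ for $i,j\notin A$, we have $\partial K\in\mathcal K_n=0$, and so $\Gamma U=0$. Thus $\Gamma$ has rank at most $n$ on the span of the edges inside $A$.

Now restrict $U$ to edges between $J$ and $A\setminus(I\cup J)$. For $j$ in the latter set and $i\in I\setminus N(j)$, formula (3.1) gives
$$[K,U]_{ij}=\sum_{k\in J\cap N(j)}u_{jk}(K_{ij}-K_{ik}).$$
This system is block diagonal in $j$. The block of $j$ differs from $-K[I\setminus N(j),J\cap N(j)]$ by a matrix of rank at most one. By (P3), the total rank is at least $(\ell^7/2-1)|A|>n$, a contradiction.

**Case 2: $s<\ell^{15}$.** Let $R=K[\cdot,J]\,K[I,J]^{-1}K[I,\cdot]$. By maximality of $s$, we have $K_{ij}=R_{ij}$ for distinct $i,j\notin I\cup J$. Outside $I\cup J$, antisymmetry then gives $K=(R-R^\top)/2$. Restoring $2s$ rows and $2s$ columns yields $\operatorname{rank}K\le6s\le\rho:=\ell^{16}$.

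Let $y_k=Ke_k$. From this family, repeatedly remove an affine basis of the remaining points. The dimensions do not increase, so among the first $\ell^{18}(\rho+1)$ bases, $\ell^{18}$ consecutive ones have the same dimension $d$. Let $W_1$ be their index set, and let $B$ be the set of indices removed before them. Put $C=[n]\setminus B$ and $W=B\cup W_1$, so that $|W|\le\ell^{51}$. Each of these bases spans the affine hull $\mathcal H$ of $(y_k)_{k\in C}$.

*Upper bounds.* Each $y_j$, $j\in C$, has $d$ affine coordinates in a fixed one of these bases. These coordinates and $K[W,W]$ determine $K$ by integer polynomials. Indeed, they give the rows indexed by $W$, then those columns by antisymmetry, then all columns. So $\partial K=0$ follows from at most $dn+|W|^2$ linear conditions. Differentiating the second relation of (3.2), and then both relations with $\partial x=0$ also imposed, gives

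$$\operatorname{rank}\Gamma'\le dn+|W|^2,\qquad\operatorname{rank}\Gamma+\operatorname{rank}\Gamma'\le(d+1)n+|W|^2.\tag{B.1}$$

*Lower bounds.* The following argument applies to either graph. Restrict $U$ to edges between $W$ and its complement, and read only the non-edges $\{i,j\}$ with $i\in W$, $j\notin W$. In (3.1), the terms $(KU)_{ji}$ factor through $(KUe_i)_{i\in W}$, so they contribute rank at most $\rho|W|$. The other terms are block diagonal in $j$. Hence

$$\operatorname{rank}\Gamma\ge\sum_{j\notin W}r_j-\rho|W|,\tag{B.2}$$

where $r_j$ is the dimension of the restriction of $Q_j=\operatorname{span}\{y_j-y_k:k\in W\cap N(j)\}$ to the coordinates $W\setminus N(j)$.

The space $\operatorname{Im}K$ carries the nondegenerate alternating form $\omega(Ka,Kb)=a^\top Kb$, for which $\omega(y_i,\zeta)=\zeta_i$. So $r_j$ is the rank of the pairing between $Q_j$ and $P_j=\operatorname{span}\{y_i:i\in W\setminus N(j)\}$.

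Call $j\notin W$ *regular* if both $W_1\cap N(j)$ and $W_1\setminus N(j)$ span $\mathcal H$. By (P4), there are at most $\sqrt n$ exceptions. For regular $j$, the space $P_j$ contains $\mathcal H$, hence $y_j$, and $Q_j$ contains the direction of $\mathcal H$. Thus $P_j+Q_j=\operatorname{Im}K$, and
$$r_j\ge\dim P_j+\dim Q_j-\operatorname{rank}K=\dim(P_j\cap Q_j)\ge d.$$
Both $\Gamma$ and $\Gamma'$ therefore have rank at least $dn-O(\ell^{116})$. The second bound of (B.1) forces $d\le1$.

*The cases $d=0$ and $d=1$.* We now work in $G'$. We find distinct $k,i\in W$ such that $r_j\ge d+1$ for every regular $j$ adjacent to $k$ but not to $i$.

If $d=0$, the columns $y_j$, $j\in C$, coincide. Since $K\ne0$ and $K\mathbf 1=0$, some $k\in B$ has $\theta=y_j-y_k\ne0$. This vector has sum zero and is constant on $C$. It thus has a nonzero coordinate $i\in W\setminus\{k\}$, as required.

If $d=1$, take $a,b\in C$ with $\zeta=y_a-y_b\ne0$. As $\omega(\zeta,\zeta)=0$, the vector $\zeta$ is constant on $C$. It has sum zero, so there are $k\in B$ where it differs from this constant, and $i\in W\setminus\{k\}$ with $\zeta_i\ne0$. For $j$ as above, $Q_j$ contains $\zeta$ and $\theta=y_j-y_k$, and
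$$\theta_a-\theta_b=\omega(\zeta,\theta)=\zeta_k-\zeta_j\ne0.$$
The linear form $\omega(\cdot,\theta)$ is thus not constant on $\mathcal H$, so $\theta$ is not constant on $W_1\setminus N(j)$. Hence $\zeta$ and $\theta$ are independent on $W\setminus N(j)$, as required.

By (P2) and (B.2), $\operatorname{rank}\Gamma'\ge dn+\delta^3n/2-O(\ell^{116})$. Since $\delta^3n\sim\ell^{197}$, this contradicts the first bound of (B.1). Proposition 6 is proved. ∎

## Appendix C. Application to the HKD process

*Proof of Theorem 1.* The first assertion follows from Propositions 5 and 6. Generic pairs with good edge sets form a Borel set that does not depend on the model. Two such pairs with the same profile are equivalent, since the larger one is identifiable. The profile is thus an injective Borel function of their equivalence classes. By the Lusin–Souslin theorem, its image and its inverse are Borel. Extending this inverse by a constant gives the decoder. ∎

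*Proof of Theorem 2.* Let $\Psi(L,L')$ list the values of $D_t^2$ at $2n^2$ fixed distinct times. This map is analytic on all couples of symmetric matrices with zero row sums, and invariant under $\mathcal O$. On the dense set where $L$ has simple spectrum, the orbits have dimension $\binom{n-1}2$. So everywhere
$$\operatorname{rank}d\Psi\le2\binom n2-\binom{n-1}2=d_n.$$
The restriction of $\Psi$ to $V_E\times V_{E'}$ has constant rank outside a closed null set. The constant rank theorem gives the first assertion.

If $|E|+|E'|>d_n$, the local fibers have positive dimension. The weights on which a decoder succeeds form a Borel set meeting each fiber in at most $2\,n!$ points. By Fubini's theorem in constant rank charts, this set is null. ∎

*Proof of Theorem 3.* Point 1 follows from Theorem 1. Since $|E|+|E'|=(p+p')\binom n2+O_{\mathbb P}(n)$, Theorem 2 gives point 2 and the lower bound in point 3.

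For the upper bound, both graphs are connected with probability tending to one. By Proposition 4, the fiber then lies, near $(L,L')$, in the orbit of this pair under $\mathcal O$. Its tangent space lies in $(V_E\times V_{E'})\cap\mathcal T$. Thus $\Delta\le\kappa_n$, with $A=\emptyset$ in Section B.2.

With probability tending to one, (P1) and the neighbor condition of Lemma 3 hold for $S_k$ for all $\sqrt n\le k<n$. Removing $(|S_k|-k+8h+1)_+$ elements then makes $S_k$ free. Lemma 4 with $a=a'=0$ gives
$$\kappa_n\le n+\sum_{\sqrt n\le k<n}(|S_k|-k+8h+1)_+.$$
The term of index $k$ has mean at most $(p+p'-1)_+k+O(\sqrt n)$ and variance $O(n)$. The terms are independent, which proves the upper bound. ∎
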